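# A ONE-INEQUALITY PROOF OF THE RATE-DISTORTION BOUND FOR SUPERVISED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nokleby, Beirami and Calderbank stated a lower bound on the information that training data must carry for a posterior to be learned within total variation $\epsilon$. That statement is false as printed, so it cannot be proved at its printed strength: a single coin toss violates it, and it fails by an unbounded amount in the Gaussian example that accompanies it. A corrected bound with the best possible constant is proved here from the definitions, using $\log t\le t-1$ once. The same argument covers the error on a fixed interpolation set and the total variation over test data, and it gives the printed inequality verbatim under an almost-sure tolerance. For Gaussian classification at any fixed noise level, the corrected bound has the right order in both dimension and sample size.

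*Index Terms*—Bayes Risk; Sample Complexity; Shannon Lower Bound; Change of Measure.

## 1. INTRODUCTION

A supervised learner sees finitely many labeled examples and must predict the labels of new ones. How many examples does it need? Vapnik-Chervonenkis theory [3] gives a number that suffices for every data distribution. When the distribution is drawn from a known prior, one can ask instead how many examples are necessary on average.

Nokleby, Beirami and Calderbank [1] approached this question by treating the training set as a lossy description of the posterior. Their main theorem compares the information in that description with the entropy of finitely many values of the posterior. Their longer paper [2] uses different hypotheses and constants. It bounds a worst-case risk over test points, and to reach the average risk it introduces families of disjoint interpolation sets and an isotropy condition. These bounds descend from Shannon's lower bound [4], of which Xu and Raginsky [5] give a conditional form. Later developments include [6, 7].

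In this paper we show that the main theorem of [1] needs correction, and we give a short proof of the corrected statement. We write down one likelihood ratio and observe that its mean is at most one. The proof uses no data processing inequality, chain rule, rate-distortion function or entropy maximization. It also allows the evaluation points to be random. Drawing them from the data distribution handles the average risk with no further machinery.

We then return to the Gaussian classifier of [1]. It shows that changing a constant cannot repair the printed theorem, and that the corrected theorem is strong enough for the intended application.

## 2. PRELIMINARIES

### 2.1. Background Review

A parameter $\theta$ is drawn from a known prior. Given $\theta$, the training set $Z=Z^n$ and a test pair $(X,Y)\in\mathbb R^d\times\{0,1\}$ consist of independent draws from $p(x,y|\theta)$. Densities are taken with respect to fixed reference measures, and logarithms are natural. Thus

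$$
I(Z^n;\theta)=E\log\frac{p(Z|\theta)}{p(Z)}.
$$

Write $W(x;\theta)=p(Y=0|x,\theta)$. A learning rule is a measurable estimate $\hat W(x;Z)\in[0,1]$, with total variation

$$
\mathrm{TV}=2E\,|W(X;\theta)-\hat W(X;Z)|.
$$

Randomized rules are included by appending an independent seed to $Z$, which leaves the likelihood ratio above unchanged.

A set $S$ is an *interpolation set* if the values $\alpha=(W(x;\theta))_{x\in S}$ determine the function $W(\cdot\,;\theta)$. The least size $f$ of such a set is the *interpolation dimension*. Theorem 2 of [1] asserts, for every interpolation set of size $f$, that $\mathrm{TV}\le\epsilon$ implies

$$
I(Z^n;\theta)\ge h(\alpha)+f\log\frac1\epsilon, \tag{1}
$$

where $h$ is differential entropy.

**Counterexample.** Let $X$ and $\theta$ be independent and uniform on $[0,1]$, let $W(x;\theta)=\theta$, and let $n=1$. Then $f=1$ and $h(\alpha)=0$. The rule $\hat W\equiv\frac12$ has $\mathrm{TV}=\frac12$, so (1) requires $I(Z^1;\theta)\ge\log2$. But, with $H_2$ the binary entropy,

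$$
I(Z^1;\theta)=\log 2-\int_0^1H_2(t)\,dt=\log2-\tfrac12 .
$$

The argument in [1] has two separate gaps. First, it takes the uniform law to maximize entropy under a mean absolute error constraint, whereas the maximizer is the Laplace law. This accounts for the example above. Second, it applies a bound on the error averaged over $X$ to the particular points of $S$. Section 4 shows that this step can fail by any amount.

### 2.2. Problem Setup

We measure the error at the same points at which we measure the entropy.

**Definition 1 (probe)** A *probe* of size $k$ is a tuple $S=(S_1,\dots,S_k)$ of fixed or random points of $\mathbb R^d$ that is conditionally independent of $Z$ given $\theta$. Set

$$
\alpha=(W(S_i;\theta))_{i\le k},\qquad \hat\alpha(z)=(\hat W(S_i;z))_{i\le k},
$$

$$
U=\alpha-\hat\alpha(Z),\qquad \mathrm{TV}_S=\frac2k\,E\|U\|_1 .
$$

Let $p(a|S)$ be the Lebesgue density of $\alpha$ given $S$, and let $h(\alpha|S)=-E\log p(\alpha|S)$. If there is no such density, put $h(\alpha|S)=-\infty$. Because $\alpha\in[0,1]^k$, this entropy is well defined in $[-\infty,0]$. For a fixed probe it equals $h(\alpha)$.

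## 3. AVERAGE-CASE LOWER BOUNDS

We now state and prove the corrected theorem.

**Theorem 1** *Fix a learning rule, a probe $S$ of size $k$, and $\epsilon>0$.*

*(a) If $\mathrm{TV}_S\le\epsilon$, then*

$$
I(Z^n;\theta)\ge h(\alpha|S)+k\log\frac1{e\epsilon}. \tag{2}
$$

*(b) If $2|U_i|\le\epsilon$ almost surely for every $i$, then (2) holds with $\epsilon$ in place of $e\epsilon$.*

**Proof.** We may assume that $I(Z^n;\theta)$ and $h(\alpha|S)$ are finite, as otherwise there is nothing to prove. For a probability density $g$ on $\mathbb R^k$, put

$$
R=\frac{p(Z)}{p(Z|\theta)}\cdot\frac{g(U)}{p(\alpha|S)} .
$$

Average first over $Z$ given $(\theta,S)$, and then over $\alpha$ given $S$. Each average cancels one denominator:

$$
E R\le\int p(z)\,E\!\left[\frac{g(\alpha-\hat\alpha(z))}{p(\alpha|S)}\right]dz
\le\int p(z)\,E\!\left[\int g(a-\hat\alpha(z))\,da\right]dz=1 .
$$

(These are inequalities only because each integral is extended over the set where the canceled density vanishes.) Since $\log R\le R-1$, we have $E\log R\le0$, that is,

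$$
I(Z^n;\theta)\ge h(\alpha|S)+E\log g(U).
$$

For (a), take $g(u)=\epsilon^{-k}e^{-2\|u\|_1/\epsilon}$, so that $E\log g(U)=-k\log\epsilon-k\,\mathrm{TV}_S/\epsilon\ge-k\log(e\epsilon)$. For (b), take $g$ uniform on $[-\epsilon/2,\epsilon/2]^k$, so that $g(U)=\epsilon^{-k}$ almost surely. ∎

Two choices of probe relate Theorem 1 to the earlier statements.

*A fixed interpolation set.* With $k=f$, the conclusion of (b) is exactly (1), and that of (a) is (1) with $e\epsilon$ in place of $\epsilon$. Part (a) also implies the binary $L_1$ bound of [2, Lemma 1 and Corollary 3], which assumes the tolerance at every point of $S$ and has $2e\epsilon$ in place of $e\epsilon$.

*Test points.* Given $\theta$, draw $S_1,\dots,S_k$ independently from $p(x|\theta)$. Each $(\theta,Z,S_i)$ has the law of $(\theta,Z,X)$, so $\mathrm{TV}_S=\mathrm{TV}$. Hence (2) holds under the original hypothesis $\mathrm{TV}\le\epsilon$, for every model and every $k$. Equivalently, every learning rule satisfies

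$$
\mathrm{TV}\ge\exp\left(\frac{h(\alpha|S)-I(Z^n;\theta)}{k}-1\right). \tag{3}
$$

**Remark.** Inequality (2) is a conditional Shannon lower bound, and it can also be deduced from [5, Eq. (37)]. The shortest earlier route that we know, written out, is

$$
\begin{aligned}
I(Z;\theta)&\ge I(Z;\theta|S)\ge I(\hat\alpha;\alpha|S)=h(\alpha|S)-h(U|\hat\alpha,S)\\
&\ge h(\alpha|S)-h(U)\ge h(\alpha|S)-k\log(e\epsilon).
\end{aligned}
$$

It uses four information inequalities, or three for a fixed probe. Each rests on its own application of $\log t\le t-1$, and the proof above replaces them all by one application.

The change of measure is a standard device. It underlies the Donsker-Varadhan [8] and Barber-Agakov [9] inequalities, and related estimation bounds appear in [10]. Conditioning on a second, conditionally independent sample is suggested in [5]. What we add is to evaluate the posterior at the conditioning points, and to combine all the steps in one ratio.

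Next we show that the factor $e$ is necessary.

**Proposition 1** *For any $n,f\ge1$, Theorem 1(a) becomes false if $e$ is replaced by a smaller constant. This holds even when $S$ is a fixed minimal interpolation set of size $f$ and $\mathrm{TV}_S=\mathrm{TV}$.*

**Proof.** Let $X$ be uniform on $(0,f]$ and independent of $\theta\in[0,1]^f$. Let $W(x;\theta)=\theta_{\lceil x\rceil}$ on that interval and $\frac12$ elsewhere. Then $S=\{1,\dots,f\}$ is a minimal interpolation set, and $\alpha=\theta$.

Take $\theta_i=\frac12+bT_i$, where the $T_i$ are independent with density $e^{-|t|}/c_b$ on $|t|\le1/(2b)$. The rule $\hat W\equiv\frac12$ has $\mathrm{TV}=\mathrm{TV}_S=\epsilon:=2bE|T_1|$. As $b\to0$ we have $c_b\to2$ and $E|T_1|\to1$, so

$$
h(\alpha)+f\log\frac1\epsilon=f\left(E|T_1|+\log\frac{c_b}{2E|T_1|}\right)\to f .
$$

Meanwhile $\theta_1\to\frac12$ in probability, so

$$
I(Z^n;\theta)=H(Y^n|X^n)-H(Y^n|X^n,\theta)\le n\big(\log2-EH_2(\theta_1)\big)\to0 .
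$$

A valid constant $C$ in place of $e$ must therefore satisfy $0\ge f-f\log C$. ∎

One can keep both the fixed set and the original hypothesis $\mathrm{TV}\le\epsilon$, provided that differences on $S$ are visible in the test data. The following condition is similar in spirit to the sensitivity assumption of [7].

**Corollary 1** *Let $S$ be a fixed set of $f$ points, and write $\Delta(x)=|W(x;\theta)-W(x;\theta')|$. Suppose that for some $\kappa>0$ and all $\theta,\theta'$,*

$$
\frac1f\sum_{x\in S}\Delta(x)\le\kappa\int\Delta(x)\min\{p(x|\theta),p(x|\theta')\}\,dx .
$$

*Then $\mathrm{TV}\le\epsilon$ implies (1) with $2e\kappa\epsilon$ in place of $\epsilon$.*

**Proof.** Given $Z$, draw an independent copy $\theta'$ of $\theta$. Then $(\theta',Z)$ has the law of $(\theta,Z)$. Apply the triangle inequality through $\hat W(x;Z)$ inside the integral and take expectations. This shows that the randomized rule $W(\cdot\,;\theta')$ has $\mathrm{TV}_S\le2\kappa\epsilon$. Now apply Theorem 1(a) to that rule. ∎

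## 4. APPLICATION: CLASSIFYING TWO GAUSSIANS

As in [1], let $\theta\sim\mathcal N(0,I_d/d)$ and let the labels be equiprobable. Let $X=(-1)^Y\theta+\sigma N$, with $N$ an independent standard Gaussian vector. Bayes' rule gives

$$
W(x;\theta)=\phi(2x^T\theta/\sigma^2),\qquad \phi(t)=\frac1{1+e^{-t}} .
$$

A set is an interpolation set exactly when it spans $\mathbb R^d$, so $f=d$. Put

$$
\rho=\sqrt{\frac{d\sigma^2}{n+d\sigma^2}},\qquad \tau=\frac{1+\sigma}{\sigma^2}.
$$

Given $Z^n$, the parameter is Gaussian with covariance $(\rho^2/d)I_d$. Hence $I(Z^n;\theta)=d\log(1/\rho)$.

For any vector $V$ determined by $(\theta,Z)$, Cauchy-Schwarz and $E\|\theta\|^2=1$ give

$$
E|X^TV|\le(1+\sigma)\,(E\|V\|^2)^{1/2}. \tag{4}
$$

Since $\phi$ is $\frac14$-Lipschitz, a plug-in rule $\hat W=W(\cdot\,;\hat\theta(Z))$ therefore satisfies

$$
\mathrm{TV}\le\tau\,(E\|\theta-\hat\theta\|^2)^{1/2}. \tag{5}
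$$

**Proposition 2** *In this model, the claim (1) remains false after subtracting any finite quantity depending only on $n$ and $d$ from its right side.*

**Proof.** Let $S$ be the standard basis scaled by $\sigma^2/2$. Then $\alpha_i=\phi(\theta_i)$, so $h(\alpha)$ is finite and does not depend on $\sigma$. By (5) with $\hat\theta=0$, the tolerance $\epsilon=\tau$ is achievable. As $\sigma\to\infty$, the left side of (1) tends to zero and the right side tends to infinity. ∎

The points of this set lie far from typical data. Using test points instead gives a valid bound of the correct order.

**Theorem 2** *For all $n,d\ge1$ and $\sigma>0$,*

$$
e^{-1-2\tau}\sqrt{\frac{\pi}{8(1+\sigma^2)}}\;\rho\ \le\ \inf_{\hat W}\mathrm{TV}\ \le\ \tau\rho .
$$

**Proof.** The upper bound is (5) with $\hat\theta=E[\theta|Z]$.

For the lower bound, let $S$ consist of $d$ test points, and let $M$ be the matrix with these rows. It is almost surely invertible. With $T=2X^T\theta/\sigma^2$, a change of variables gives

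$$
h(\alpha|S)=h(\theta|S)+E\log|\det M|+d\log\frac2{\sigma^2}+d\,E\log\phi'(T). \tag{6}
$$

We bound the three nonconstant terms in turn. Revealing the labels of the test points can only reduce entropy, so

$$
h(\theta|S)\ge\frac d2\log\frac{2\pi e\sigma^2}{d(1+\sigma^2)} .
$$

Next, $|\det M|=\prod_iD_i$, where $D_i$ is the distance from $S_i$ to the span of the earlier rows. Condition on $\theta$, the labels and those rows. Then $D_i^2/\sigma^2$ is noncentral chi-square with $j=d-i+1$ degrees of freedom, so it stochastically dominates $\chi_j^2$. By concavity of the logarithm,

$$
E\log\chi_j^2\ge\log j+E\log\chi_1^2=\log j-\gamma-\log2\ge\log(j/4),
$$

where $\gamma$ is Euler's constant. Using $d!\ge(d/e)^d$, we obtain

$$
E\log|\det M|\ge\frac d2\log\frac{d\sigma^2}{4e}.
$$

Finally, $\phi'(t)\ge e^{-|t|}/4$, and $E|T|\le2\tau$ by (4). Thus $E\log\phi'(T)\ge-\log4-2\tau$.

Substituting into (6) yields

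$$
\frac{h(\alpha|S)}d\ge\frac12\log\frac{\pi}{8(1+\sigma^2)}-2\tau .
$$

The claim follows from (3) with $k=d$. ∎

For fixed $\sigma$, the optimal total variation thus has order $\sqrt{d/(n+d)}$, uniformly in $n$ and $d$. This includes the range $n<d$ emphasized in [1]. For $\sigma\ge1$, the two sides of Theorem 2 differ by at most a universal constant factor.

## 5. REFERENCES

[1] M. Nokleby, A. Beirami, and R. Calderbank, "A rate-distortion framework for supervised learning," in *Proc. IEEE Int. Workshop on Machine Learning for Signal Processing*, 2015.

[2] M. Nokleby, A. Beirami, and R. Calderbank, "Rate-distortion bounds on Bayes risk in supervised learning," arXiv:1605.02268, 2016.

[3] V. N. Vapnik, *Statistical Learning Theory*, Wiley, 1998.

[4] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE National Convention Record*, part 4, 1959.

[5] A. Xu and M. Raginsky, "Information-theoretic lower bounds on Bayes risk in decentralized estimation," arXiv:1607.00550, 2016.

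[6] H. Hafez-Kolahi, B. Moniri, S. Kasaei, and M. Soleymani Baghshah, "Rate-distortion analysis of minimum excess risk in Bayesian learning," arXiv:2105.04180, 2021.

[7] M. Nokleby and A. Beirami, "Information-theoretic Bayes risk lower bounds for realizable models," arXiv:2111.04579, 2021.

[8] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time. IV," *Comm. Pure Appl. Math.*, vol. 36, 1983.

[9] D. Barber and F. Agakov, "The IM algorithm: a variational approach to information maximization," in *Advances in Neural Information Processing Systems*, 2003.

[10] T. Zhang, "Information-theoretic upper and lower bounds for statistical estimation," *IEEE Trans. Inf. Theory*, vol. 52, 2006.
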